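\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib}
\usepackage[title]{appendix}
\usepackage{times}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\vct}{\boldsymbol}
\newcommand{\mat}{\mathbf}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
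\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]

\title{The Minimax Sample Complexity of $\ell_1$-Constrained Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dictionary learning asks for $K$ vectors, called \emph{atoms}, such that signals from an unknown distribution are close to combinations of the atoms whose coefficients have $\ell_1$ norm at most $R$.
Existing sample size guarantees grow polynomially with either $R$ or the dimension, whereas the known lower bounds are linear in $K$ and depend on neither.
We determine the dimension-free minimax sample complexity up to subpolynomial factors.
For $R=K^a$ and a sufficiently small target excess risk of order $K^{-o(1)}$, it equals $K^{1+2a+o(1)}$ if $0\le a<1/2$ and $K^{1+o(1)}$ if $a\geq 1/2$.
The main part is a lower bound that holds for every algorithm returning $K$ atoms, with no incoherence or conditioning restriction on its output.
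In particular, $K^{2-o(1)}$ samples can be necessary in dimension $K$, which is essentially one sample per entry of the dictionary.
The proof hides a locally decodable code in the atoms and builds a dual certificate that survives both small and low-rank changes of the dictionary.
\end{abstract}

\section{Introduction}

Dictionary learning, also known as sparse coding, is an unsupervised method that represents signals as economical linear combinations of learned atoms.
It is used as a model of early vision \citep{olshausen} and as a tool for image restoration and feature learning \citep{mairal}.
Let $\mat D\in\R^{d\times K}$ be a matrix whose columns, the atoms, lie in the unit ball.
In the $\ell_1$-constrained formulation the loss on a signal $\vct x$ is
\begin{equation}
f_{\mat D}(\vct x)=\min_{\vct u\in\R^K}\|\vct x-\mat D\vct u\|_2^2\quad\text{s.t. }\|\vct u\|_1\le R.
\label{eq_loss}
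\end{equation}
A unit signal spread evenly over $m$ orthonormal atoms needs $R=\sqrt m$, so $R^2$ plays the role of the sparsity level.

The basic statistical question is how many samples are needed to find a dictionary whose expected loss is within $\varepsilon$ of the best possible.
Up to logarithms, $K^2R^2/\varepsilon^2$ samples suffice in every dimension \citep{maurer}, and $dK/\varepsilon^2$ samples suffice in dimension $d$ \citep{maurer,vainsencher}.
On the other side, we know only of lower bounds of order $K/\varepsilon^2$, of the kind proved for vector quantization by \citet{bartlett}.

Both upper bounds come from uniform convergence, and it is not clear that a learner has to pay for uniform convergence.
Indeed, about $K/\varepsilon^2$ samples are enough at both ends of the range of $R$: the case $R=1$ behaves like $K$-means, and for $R\geq\sqrt K$ the problem is principal component analysis (PCA).
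One might therefore expect that a suitable algorithm needs nearly linearly many samples for all $R$.
We show that this is false, and we find the correct exponent.
\begin{itemize}
\item \textbf{Radii below $\sqrt K$}: for $R\le K^{1/2-o(1)}$, every algorithm needs $KR^2\cdot K^{-o(1)}$ samples to reach excess risk $K^{-o(1)}$. Empirical risk minimization matches this.
\item \textbf{Finite dimension}: the hard distributions live in $\R^K$. At the top of the range, the parameter count $dK$ is therefore necessary up to a factor $K^{o(1)}$.
\item \textbf{Radii above $\sqrt K$}: the sample complexity is of order $K/\varepsilon^2$. As $R$ grows, it thus rises from nearly linear to nearly quadratic in $K$ and then falls back to linear.
\end{itemize}

Our main contribution is the lower bound. The other statements follow from standard tools.
The hard distribution mixes three kinds of signals.
The first kind forces nearly all atoms to form a prescribed linear network.
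The second kind forces the remaining atoms to pass tests that this network carries out.
The third kind rewards those same atoms for being long in the subspace that is tested.
A hidden codeword passes its tests at full length, while a learner who does not know the codeword has to shorten the atom.
Each codeword holds $R^2K^{-o(1)}$ bits, and a sample reveals at most one bit.

\subsection{Problem setup and notations}

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\vct v\|_{L_2}=(\E\|\vct v\|^2)^{1/2}$ for a random vector.
The orthogonal projection onto a subspace $\cU$ is $\cP_\cU$, and we abbreviate $\vct v_\cU=\cP_\cU\vct v$ and $\mat M_\cU=\cP_\cU\mat M$.
A random sign is uniform on $\{\pm1\}$.
Subpolynomial factors are measured by
$$
\Lambda=\exp\big(\sqrt{\log K\log\log K}\big)=K^{o(1)}.
$$

\paragraph{Model}
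The learner observes $n$ independent samples from a distribution $P$ on the unit ball of $\R^d$, about which nothing else is assumed.
A \emph{dictionary} is any $d\times K$ matrix with columns of norm at most one.
A \emph{learner} is any possibly randomized map from samples to dictionaries, regardless of its running time.

\paragraph{Evaluation measures}
The risk of a dictionary is $L_P(\mat D)=\E_{\vct x\sim P}f_{\mat D}(\vct x)$. The minimax excess risk is
$$
\mathcal E_n(d,K,R)=\inf_{\widehat{\mat D}}\sup_P\Big\{\E L_P(\widehat{\mat D})-\min_{\mat D}L_P(\mat D)\Big\}.
$$
The dimension-free sample complexity $n^*(K,R,\varepsilon)$ is the least $n$ such that $\mathcal E_n(d,K,R)\le\varepsilon$ for all $d$.

\subsection{Related work}

\citet{maurer} bounded the estimation error of general coding schemes in Hilbert spaces. For Eq.~(\ref{eq_loss}) their bound is $O(K(R+\sqrt{\log(nR)})/\sqrt n)$.
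\citet{vainsencher} proved a bound of order $\sqrt{dK\log(nR)/n}$, and \citet{gribonval} and \citet{liu} gave dimension-dependent bounds for wider classes of penalties and coding schemes.
All of these control the largest gap between empirical and true risk.
A lower bound on that gap would not constrain an arbitrary learner, since learning can be much easier than uniform convergence \citep{shalev,feldman}.
\citet{feldman} uses error-correcting codes to defeat empirical risk minimizers in convex problems that other algorithms solve easily. Our bound has to hold for all algorithms.

\citet{jung} proved minimax lower bounds for recovering a generating dictionary in Frobenius norm.
Such bounds do not transfer to excess risk, because distant dictionaries can have the same risk.

Several ingredients of our proofs come from elsewhere.
Decoding Reed--Muller codes along lines is classical in the theory of locally decodable codes \citep{katz,yekhanin}.
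We flatten vectors by random signs and Hadamard transforms as in \citet{ailon}, at scales chosen by a Calder\'on--Zygmund decomposition.
Proposition~\ref{prop_embed} is a metric relative of the rigidity of random matrices \citep{valiant}, and particularly of its formulation through spans of sparse vectors \citep{dvir}.
Adjusting the dual solution of an $\ell_1$ regression so that it stays feasible for a perturbed design is a technique used in sparse subspace clustering \citep{wang}. Our adjustment relies on a reweighting lemma of \citet{cohen}.
The upper bound uses random projection in the way \citet{fefferman} did for $K$-means.

\section{Building blocks}\label{sec:blocks}

This section states the three tools behind the lower bound. The first two are proved in Appendix~\ref{app:blocks}.

\paragraph{Parameters}
Here, in Sec.~\ref{sec:lower} and in Appendix~\ref{app:blocks}, $C_0$ is a large absolute constant, $K$ is large in terms of $C_0$, and
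\begin{equation}
\kappa=\Lambda^{-C_0},\quad \omega=\kappa^4,\quad b=\omega^{12},\quad\delta=b^2,\quad\beta=\delta^{10},\qquad \beta^{-1}\le R\le\beta^2\sqrt K.
\label{eq_params}
\end{equation}
We write $x\lesssim y$ or $x=\tO(y)$ if $|x|\le\Lambda^Cy$ for an absolute constant $C$ that \emph{does not depend on $C_0$}, and $x\approx y$ if $x\lesssim y\lesssim x$.
Thus $\tO(\kappa)$ is smaller than any prescribed negative power of $\Lambda$ once $C_0$ is large.

Let $q$ be the power of two in $[\Lambda,2\Lambda)$ and let $N=q^L$ be the largest power of $q$ not exceeding $\omega R^2$. Put
$$
N'=N(\log_2N+2),\qquad\gamma=\frac1{5q^2},\qquad h=\lfloor\gamma^3N\rfloor,
$$
and let $M$ be the least multiple of $N'$ with $M\geq R^2$. Then $M\le2R^2$ and $h\approx N\approx N'\approx\omega M$.
We identify $\R^N$ with the first $N$ coordinates of $\R^{N'}$.
The isometry $\mat J:\R^{N'}\to\R^M$ repeats each coordinate $M/N'$ times and multiplies by $\sqrt{N'/M}$.

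\paragraph{Reading a bit with an $\ell_1$ norm}
The first tool is a family of convex tests, each defined by an offset and a short sequence of binary switches.

\begin{prop}\label{prop_test}
There exist the following objects:
\begin{itemize}
\item a random vector $\vct w\in\{\pm N^{-1/2}\}^N$ with $(q-1)$-wise independent random signs, and a set $\cI$ of at least $N/\Lambda$ coordinates on which the signs are fully independent;
\item matrices $\mat T_{j,t}\in\R^{N'\times N'}$ for $1\le j\le\ell$ and $t\in\{0,1\}$, where $\log K\le\ell=O(\log^2K)$, such that every product $\mat T_{j',t_{j'}}\cdots\mat T_{j,t_j}$ of consecutive factors has norm at most $\log K$;
\item positive numbers $\rho\lesssim1$ and $\alpha\approx1$, and for $i\in\cI$ and $\sigma=\pm1$ a distribution $Q_{i,\sigma}$ on pairs $(\tau,\vct y)\in\{0,1\}^\ell\times\R^M$ with $\|\vct y\|\lesssim1$.
\end{itemize}
They have two properties.

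\emph{(a)} Fix any value of $\vct w$ and let $\sigma=\sign(w_i)$. With probability at least $1-K^{-8}$ under $Q_{i,\sigma}$,
$$
\|\vct y-\mat J\mat T_{\ell,\tau_\ell}\cdots\mat T_{1,\tau_1}\vct w\|_1\le\rho\sqrt M.
$$

\emph{(b)} Let $(i,\sigma)$ be uniform and $(\tau,\vct y)\sim Q_{i,\sigma}$. Let $\vct\lambda\in\R^N$ be independent of these, with $\|\vct\lambda\|\le1$ and $\E\vct\lambda\vct\lambda^\top\preceq\mat I/h$.
On an extended probability space there are $\vct\nu\in\{\pm M^{-1/2}\}^M$ and $\vct\mu_0,\dots,\vct\mu_\ell\in\R^{N'}$ such that
\begin{gather}
\vct\mu_0=-\alpha\vct\lambda,\qquad\vct\mu_{j-1}=\mat T_{j,\tau_j}^\top\vct\mu_j,\qquad\|\vct\mu_j\|\le1,\qquad\E\vct\mu_j\vct\mu_j^\top\preceq\mat I/h,\label{eq_mu}\\
\|\mat J^\top\vct\nu-\vct\mu_\ell\|_{L_2}\lesssim\sqrt\omega,\qquad\E\ip{\vct\nu}{\vct y}\geq\rho-\alpha(1-\gamma),\label{eq_value}
\end{gather}
and for every fixed unit vector $\vct v$,
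\begin{equation}
\E\ip{\vct\nu}{\vct v}^2\le1/N',\qquad\Pr\big[|\ip{\vct\nu}{\vct v}|>\log K/\sqrt{N'}\big]\le K^{-10}.
\label{eq_masked}
\end{equation}
\end{prop}

Part (a) says that a codeword, which has length one, stays within the budget $\rho\sqrt M$ when $\sigma$ is its correct bit.
Part (b) supplies dual vectors showing that, when $\sigma$ is random, staying within this budget limits the length to about $1-\gamma$.

\paragraph{Random subspace embeddings}
An $\ell_1$ budget permits a few very large coefficients, and a learner can combine these with a few atoms of its own design.
The second tool shows that such combinations cannot imitate the vectors of a random subspace, outside a small exceptional subspace.

\begin{prop}\label{prop_embed}
Let $\mat A$ have at most $K$ rows and be block diagonal, apart from additional zero rows, with independent uniformly random $M\times N'$ isometries as blocks. Put $\mat\Pi=\mat I-\mat A\mat A^\top$.
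With probability at least $1/2$, both of the following hold.

\emph{(a)} Every row of $\mat A$ has squared norm at most $16N'/M$.

\emph{(b)} Let $r\geq1$ and $\mat\Phi=\mat\Pi+\mat E'+\mat E''$, where $\|\mat\Phi\|\le2$, $\|\mat E'\|\le1/4$ and $\mathrm{rank}(\mat E'')\le r$.
For every such $\mat\Phi$ there is a subspace $\cU$ of dimension $\tO(r)$ such that all $\vct c$ with $\|\vct c\|_1\le K$ satisfy
\begin{equation}
\dist(\mat A^\top\vct c,\cU)\lesssim\frac{\|\vct c\|_1}{\sqrt M}+\sqrt\omega\,(1+\|\mat\Phi\vct c\|).
\label{eq_embed}
\end{equation}
\end{prop}

\paragraph{Coherence reduction}
The last tool lets us move a dual vector off a subspace without creating large entries.

\begin{prop}[{\citealp[Lemma 1]{cohen}}]\label{prop_weights}
For every subspace $\cU\subseteq\R^m$ and $\theta>0$ there is a diagonal matrix $\mat\Omega$ with diagonal entries in $[0,1]$, at most $\dim(\cU)/\theta$ of which differ from one, such that $\|\cP_{\mat\Omega\cU}\vct e_j\|^2\le\theta$ for all $j$.
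\end{prop}

\section{Main results}

\subsection{Radii below $\sqrt K$}

\begin{thm}[Lower bound for all learners]\label{thm_lower}
There is an absolute constant $C$ such that for all sufficiently large $K$, all $\Lambda^C\le R\le\sqrt K/\Lambda^C$, all $d\geq K$ and all $n\geq1$,
$$
\mathcal E_n(d,K,R)\geq\Lambda^{-C}\min\Big\{1,\frac{KR^2}{n}\Big\}.
$$
\end{thm}

\begin{thm}[Upper bound]\label{thm_upper}
For all $d,K,n$ and $R\geq1$, empirical risk minimization has expected excess risk at most
$$
C\sqrt{\frac{KR^2\log(2K)\log^3(2Rn)}{n}},
$$
where $C$ is an absolute constant.
\end{thm}

Theorem~\ref{thm_lower} has two immediate consequences.
First, in its range of $R$, any guarantee $n^*\le F(K,R)\,\varepsilon^{-O(1)}$ must have $F(K,R)\geq KR^2\cdot K^{-o(1)}$, whichever algorithm it concerns.
Second, for $d=K$ and $R=\sqrt K/\Lambda^C$ one needs $(dK)^{1-o(1)}$ samples.
Hence the factor $dK$ in the bounds of \citet{maurer} and \citet{vainsencher} cannot be lowered by a power of $K$ uniformly in $R$, even by changing the algorithm.
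The dictionary with which the learner is compared in our proof has unit-norm atoms, so the theorem also holds under that normalization.

\subsection{Radii above $\sqrt K$}

\begin{thm}[The PCA regime]\label{thm_pca}
If $R\geq\sqrt K$, then $\mathcal E_n(d,K,R)\le\sqrt{2K/n}$.
If $R\geq1$ and $d\geq2K$, then $\mathcal E_n(d,K,R)\geq\frac1{16}\min\{1,\sqrt{K/n}\}$.
\end{thm}

The three theorems together give the exponent of the sample complexity for every polynomial radius.

\begin{cor}[Exponent of the sample complexity]
Fix $a\geq0$, and let $\varepsilon_K=K^{-o(1)}$ satisfy $\varepsilon_K<\Lambda^{-C}$, with $C$ as in Theorem~\ref{thm_lower}. Then
$$
\lim_{K\to\infty}\frac{\log n^*(K,K^a,\varepsilon_K)}{\log K}=
\begin{cases}1+2a,&0\le a<1/2,\\1,&a\geq1/2.\end{cases}
$$
\end{cor}

The drop at $a=1/2$ is possible because the learner and the benchmark have the same radius.
Once $R\geq\sqrt K$, the learner only has to find a good span, and may use any orthonormal basis of it.

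\section{Proofs}

\subsection{Proof of Theorem \ref{thm_lower}}\label{sec:lower}

We use the parameters of Sec.~\ref{sec:blocks}. Tail bounds for sums with random signs always refer to Lemma~\ref{lem_signs}.

\paragraph{The network}
Let $k=\lfloor K/((2\ell+1)M+h)\rfloor$, $K_1=kh$ and $K_0=K-K_1$. Then $kM\approx K$, $K_1\approx\omega K$ and $K_0\geq K/2$.
We arrange the coordinates of $\R^{K_0}$ in $k$ \emph{blocks}, leaving any surplus unassigned.
A block consists of $M$ \emph{output} coordinates and $2\ell$ \emph{channels} of $M$ coordinates each, indexed by $(j,t)\in\{1,\dots,\ell\}\times\{0,1\}$.

Let $\mat A$ be as in Proposition~\ref{prop_embed}, with one isometry per channel and zero rows elsewhere, conditioned on the event in that proposition.
For $\vct c\in\R^{K_0}$, the vector $\vct f=\mat A^\top\vct c$ lists a \emph{flow} $\vct f_{j,t}\in\R^{N'}$ for each channel of each block.

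Each block also has $\ell$ \emph{nodes}, numbered $0,\dots,\ell-1$, each a copy of $\R^{N'}$, and $h$ \emph{addresses}.
Let $\cN$ be the direct sum of all nodes and let $\cA=\R^{K_1}$ have a basis vector $\vct e_a$ for each address $a$.
Signals lie in the orthogonal sum
$$
\cX\oplus\cY,\qquad\cX=\mathrm{range}(\mat\Pi),\quad\cY=\cN\oplus\cA.
$$
Its dimension is $K_0-2\ell kN'+\ell kN'+K_1\le K$.
Projecting atoms onto this space does not increase the loss, so we only consider dictionaries inside it.
Let $\cV\subseteq\cN$ be the sum over all blocks of the copy of $\R^N$ in node $0$.

Define maps $\mat O$, from flows to output coordinates, and $\mat B$, from flows to nodes, block by block:
$$
\mat O\vct f=\mat J\sum_t\mat T_{\ell,t}\vct f_{\ell,t},\qquad
(\mat B\vct f)_0=-\sum_t\vct f_{1,t},\qquad
(\mat B\vct f)_j=\sum_t(\mat T_{j,t}\vct f_{j,t}-\vct f_{j+1,t}).
$$
Both have norm $\tO(1)$. The network is the map $\mat G:\R^{K_0}\to\cX\oplus\cN$ given by
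$$
\mat G_\cX=\mat\Pi+\kappa\mat O\mat A^\top,\qquad\mat G_\cN=b\mat B\mat A^\top.
$$
By Proposition~\ref{prop_embed}(a), each column $\mat G\vct e_m$ has squared norm in $[1-16N'/M,1]$ and lies within $\tO(\sqrt\omega)$ of $\vct e_m$.
Let $\vct g_m=\mat G\vct e_m/\|\mat G\vct e_m\|$. Both $\mat G$ and the matrix with columns $\vct g_m$ have norm at most $2$.

\paragraph{The distributions}
For each address $a$ draw an independent copy $\vct w_a$ of $\vct w$, regarded as a vector in node $0$ of the block of $a$. Write $\mat W=(\vct w_a)_a$. Define $s\approx1$ by
\begin{equation}
R=s\sqrt M\,(\ell\Lambda+\kappa\rho+\kappa^2).
\label{eq_s}
\end{equation}
The three kinds of signals are as follows.
\begin{itemize}
\item $P_1$: choose a uniform set $\cT$ of $4M$ coordinates of $\R^{K_0}$ and independent random signs $\eta_m$. Output $\vct x=\frac R{4M}\sum_{m\in\cT}\eta_m\vct g_m$.
\item $P_2^{\mat W}$: choose an address $a$ and $i\in\cI$ uniformly, set $\sigma=\sign((\vct w_a)_i)$, and draw $(\tau,\vct y)\sim Q_{i,\sigma}$ and independent uniform $\vct\eta_1,\dots,\vct\eta_\ell\in\{\pm M^{-1/2}\}^M$.
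In the block of $a$, let $\vct c^\circ$ equal $s\Lambda\vct\eta_j$ on channel $(j,\tau_j)$ and $\kappa s\vct y$ on the output coordinates. All its other entries are zero. Output
$$\vct x=\mat G\vct c^\circ+bs\omega\,\vct e_a.$$
\item $P_3$: choose a block uniformly and output a uniform vector of $\{\pm N^{-1/2}\}^N$ in its node $0$.
\end{itemize}
All signals lie in the unit ball. For $P_2^{\mat W}$ this follows from $s\Lambda\le1/\ell$, which gives $\|\vct c^\circ\|\le\ell^{-1/2}+\tO(\kappa)$.
Let $\bar P_2$ be defined like $P_2^{\mat W}$ but with an independent random sign $\sigma$. Set
$$
P^{\mat W}=\tfrac{1-\beta}2(P_1+P_2^{\mat W})+\beta P_3,\qquad\bar P=\tfrac{1-\beta}2(P_1+\bar P_2)+\beta P_3.
$$
Note that $\bar P$ does not depend on $\mat W$. Risks under $P_3$ will be compared through
$$
\Gamma(\theta)=1-\frac hN\big(1-(1+\theta)\omega^2\big).
$$

We first show that a dictionary built from $\mat W$ does well.

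\begin{lem}[The planted dictionary]\label{lem_planted}
Let $\mat D^{\mat W}$ consist of the $K_0$ atoms $\vct g_m$ and the $K_1$ atoms $(\vct w_a+\omega\vct e_a)/\sqrt{1+\omega^2}$. Then
$$\E_{\mat A,\mat W}L_{P^{\mat W}}(\mat D^{\mat W})\le\beta\Gamma(\gamma/4)+K^{-6}.$$
\end{lem}

\begin{proof}
Signals from $P_1$ are represented exactly.

For a signal from $P_2^{\mat W}$, let $\vct f_1=s\vct w_a$ and $\vct f_{j+1}=\mat T_{j,\tau_j}\vct f_j$. Let $\mat A_j$ be the isometry of channel $(j,\tau_j)$ in the block of $a$.
Form $\vct c$ from $\vct c^\circ$ by adding $\mat A_j\vct f_j$ on that channel, for each $j$, and adding $-\kappa\mat J\vct f_{\ell+1}$ on the output coordinates.
Then $\mat G(\vct c-\vct c^\circ)=-bs\vct w_a$, and so
$$\vct x=\mat G\vct c+bs(\vct w_a+\omega\vct e_a).$$
This representation has $\ell_1$ cost at most $\|\vct c\|_1+2bs$.

Before conditioning on $\mat A$, the vector $\mat A_j\vct f_j$ is uniform on a sphere of radius at most $s\log K$. The conditioning at most doubles probabilities.
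Hence, except with probability $K^{-7}$, Proposition~\ref{prop_test}(a) applies and, for all $j$,
$$
\|\mat A_j\vct f_j\|_\infty\le s\Lambda/\sqrt M,\qquad\sqrt M|\ip{\vct\eta_j}{\mat A_j\vct f_j}|\le s\log^2K.
$$
On this event $\vct c$ has the signs of $\vct\eta_j$ on channel $(j,\tau_j)$, so its $\ell_1$ norm there is $\sqrt M(s\Lambda+\ip{\vct\eta_j}{\mat A_j\vct f_j})$.
The total cost is at most $s\sqrt M(\ell\Lambda+\kappa\rho)+s\Lambda\le R$, and the loss is zero.

For $P_3$, let $\mat W_0$ be the $N\times h$ matrix of codewords of one block and let $j=\lceil6\log K\rceil$.
Since $4j\le q-1$, the moment $\E\tr(\mat W_0^\top\mat W_0-\mat I)^{2j}$ is the same as for independent signs.
By Lemma~\ref{lem_matrices}(b) it is at most $h(C\sqrt{h/N})^{2j}$.
As $h/N\le\gamma^3$, Markov's inequality shows that all singular values $\varsigma$ of $\mat W_0$ satisfy $\varsigma^2\geq1-\gamma/10$, except with probability $K^{-10}$.
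The projection of $\vct x$ onto the span of the $h$ corresponding atoms then has coefficients of $\ell_1$ norm at most $2\sqrt h\le R$.
Its mean squared error is $1-\frac1N\sum_\varsigma\varsigma^2/(\varsigma^2+\omega^2)\le\Gamma(\gamma/4)$.
On the exceptional events the loss is at most one.
\end{proof}

The main step is to show that no dictionary does as well under $\bar P$. Fix $\mat A$, and suppose for a contradiction that a dictionary $\mat D$ has $L_{\bar P}(\mat D)<\beta\Gamma(\gamma/2)$. Then
\begin{equation}
L_{P_1}(\mat D)\le3\beta,\qquad L_{\bar P_2}(\mat D)\le3\beta,\qquad L_{P_3}(\mat D)\le\Gamma(\gamma/2).
\label{eq_assume}
\end{equation}

\begin{defn}[Thin subspaces and diffuse vectors]
A subspace is \emph{thin} if it has dimension $\tO(\omega^2K_1)$. It may depend on $\mat A$ and $\mat D$ but not on the signal.
A random vector $\vct v$ is \emph{diffuse} if $\|\E\vct v\vct v^\top\|\lesssim1/K_1$.
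\end{defn}

Linear images of thin subspaces, and sums of a bounded number of them, are thin.
A diffuse vector satisfies $\E\|\mat M\vct v\|^2\lesssim\|\mat M\|_F^2/K_1$ for every fixed matrix $\mat M$.

\begin{lem}[Most atoms are forced]\label{lem_forced}
Under Eq.~(\ref{eq_assume}), there are a submatrix $\mat F$ of $\mat D$ with at most $K_1+\delta K$ columns and a matrix $\mat E$ with the following properties.
Every atom outside $\mat F$ is within $\delta^{3/2}$ of some $\pm\vct g_m$.
The matrix $\mat E$ is the sum of a matrix $\mat E_1$ with $\|\mat E_1\|\le\delta$ and a matrix of rank at most $\delta K$.
Whenever $\|\vct u\|_1\le R$, there are $\vct c$ and $\vct u'$ with
\begin{equation}
\mat D\vct u=(\mat G+\mat E)\vct c+\mat F\vct u',\qquad\|\vct c\|_1\le(1+\tO(\omega))R.
\label{eq_split}
\end{equation}
\end{lem}

\begin{proof}
Let $\vct d_j$ be the atoms, $\varrho_m=\max\{1/2,\max_j|\ip{\vct g_m}{\vct d_j}|\}$, $p=4M/K_0\le16\beta^4$ and $\theta=p^{1/8}$.
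Call $m$ \emph{significant} for $j$ if $|\ip{\vct g_m}{\vct d_j}|>\theta$.
Since $\sum_m\ip{\vct g_m}{\vct d_j}^2\le4$, each $j$ has at most $4/\theta^2$ significant indices.

For $\vct x\sim P_1$, obtain $\cT'$ from $\cT$ by deleting every index that is significant for the same atom as another index of $\cT$.
The expected number deleted is at most $K(4/\theta^2)^2p^2\le32\sqrt p\,|\cT|$.
Let $\vct\xi=\sum_{m\in\cT'}\eta_m\vct g_m/\varrho_m$, so that $\|\vct\xi\|\le12R$. The set $\cT'$ does not depend on the signs, and therefore
$$
\E\ip{\vct\xi}{\vct x}\geq R\Big(\frac1{K_0}\sum_m\frac1{\varrho_m}-64\sqrt p\Big).
$$

In the sum $\ip{\vct\xi}{\vct d_j}$ at most one index is significant, and its term has absolute value at most one.
The sum of $\ip{\vct g_m}{\vct d_j}^2$ over the non-significant $m\in\cT$ has terms at most $\theta^2$ and mean at most $4p\le\theta^2$.
By the Chernoff bound for sampling without replacement \citep{hoeffding}, it is at most $\theta^2\log^2K$ except with probability $K^{-10}$.
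The tail bound for the signs and a union bound now give $\E\|\mat D^\top\vct\xi\|_\infty\le1+\tO(\theta)$.
Since $\ip{\vct\xi}{\vct x}\le R\|\mat D^\top\vct\xi\|_\infty+\|\vct\xi\|\sqrt{f_{\mat D}(\vct x)}$, we obtain
$$
\frac1{K_0}\sum_m(1-\varrho_m)\le\frac1{K_0}\sum_m\Big(\frac1{\varrho_m}-1\Big)\lesssim\sqrt\beta=\delta^5.
$$

Thus all but $\delta K$ indices $m$ have $1-\varrho_m\le\delta^3/2$, which puts an atom within $\delta^{3/2}$ of $\pm\vct g_m$.
Choose one such atom for each of these $m$. The chosen atoms are distinct because the $\vct g_m$ are nearly orthogonal. Let $\mat F$ consist of the other atoms.
After multiplication by $\pm\|\mat G\vct e_m\|$, the atom chosen for $m$ equals $(\mat G+\mat E)\vct e_m$ with $\|\mat E\vct e_m\|\le\delta^{3/2}$. Set the remaining columns of $\mat E$ to zero.
This gives Eq.~(\ref{eq_split}). Finally $\|\mat E\|_F^2\le\delta^3K$, so at most $\delta K$ singular values of $\mat E$ exceed $\delta$.
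\end{proof}

\begin{lem}[The remaining atoms]\label{lem_free}
Under Eq.~(\ref{eq_assume}), there are a subspace $\cS\subseteq\cY$ with
\begin{equation}
\|(\mat I-\cP_\cV)\cP_\cS\|_F^2\le(1+0.7\gamma)\,\omega^2K_1
\label{eq_angle}
\end{equation}
and a linear map $\mat X:\cY\to\cX$ with $\|\mat X\|\le b^{-1/2}$ such that, modulo a fixed thin subspace, every vector $\mat F\vct u'$ equals $\vct p+\mat X\vct p$ for some $\vct p\in\cS$.
\end{lem}

\begin{proof}
Let $\cS$ be spanned by the left singular vectors of $\mat F_\cY$ with singular value at least $b^{1/4}$.
Every atom $\vct d$ satisfies $\|(\mat I-\cP_\cS)\vct d_\cY\|\le b^{1/4}$.
For columns of $\mat F$ this holds by definition, and the other atoms have $\|\vct d_\cY\|\lesssim b$.

For $\vct x\sim P_3$ let $\vct\xi=(\mat I-\cP_\cS)\vct x$.
Then $\ip{\vct\xi}{\vct d}=\ip{\vct x}{(\mat I-\cP_\cS)\vct d_\cY}$, so $R\,\E\|\mat D^\top\vct\xi\|_\infty\lesssim b^{1/4}R/\sqrt N\lesssim\omega^{5/2}$.
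Expanding $\|\vct x-\mat D\vct u-\vct\xi\|^2\geq0$ gives $f_{\mat D}(\vct x)\geq\|\vct\xi\|^2-2R\|\mat D^\top\vct\xi\|_\infty$. Hence
$$
\Gamma(\gamma/2)\geq1-\frac{\tr(\cP_\cV\cP_\cS)}{kN}-\tO(\omega^{5/2}),
$$
and so $\dim\cS\geq\tr(\cP_\cV\cP_\cS)\geq K_1(1-(1+0.6\gamma)\omega^2)$.
On the other hand, $\dim\cS$ is at most the number of columns of $\mat F$, which is at most $K_1(1+0.1\gamma\omega^2)$.
The left side of Eq.~(\ref{eq_angle}) equals $\dim\cS-\tr(\cP_\cV\cP_\cS)$, so that inequality follows.

Intersect the span of the right singular vectors of $\mat F_\cY$ with singular value at least $b^{1/4}$ and the span of those of $\mat F$ with singular value at most $b^{-1/4}$.
The result $\Xi$ has codimension at most $2\omega^2K_1+2\sqrt bK_1$, so $\mat F\Xi^\perp$ is thin.
For $\vct u'\in\Xi$ we have $\mat F_\cY\vct u'\in\cS$ and $\|\mat F_\cX\vct u'\|\le b^{-1/2}\|\mat F_\cY\vct u'\|$.
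Define $\mat X$ by $\mat X\mat F_\cY\vct u'=\mat F_\cX\vct u'$ for $\vct u'\in\Xi$, and by zero on the orthogonal complement of $\mat F_\cY\Xi$.
\end{proof}

From now on $\vct x\sim\bar P_2$. Let $\vct u$ be the optimal code of least Euclidean norm, let $\vct c$ be as in Eq.~(\ref{eq_split}), and let $\vct r=\vct x-\mat D\vct u$, so that $\|\vct r\|_{L_2}\le\sqrt{3\beta}$.
The Euclidean norm of $\vct c$ may be as large as $R$. The next lemma confines its large part to a thin subspace.

\begin{lem}[Removing large coefficients]\label{lem_bounded}
Under Eq.~(\ref{eq_assume}), there are thin subspaces $\cU_1,\cU_2$ and a decomposition
\begin{equation}
\vct x=(\mat G+\mat E_1)\tilde{\vct c}+\tilde{\vct p}+\mat X\tilde{\vct p}+\vct r+\vct r'
\label{eq_decomp}
\end{equation}
with $\vct c-\tilde{\vct c}\in\cU_1$, $\tilde{\vct p}\in\cS$ and $\vct r'\in\cU_2$, such that
$$
\|\tilde{\vct c}\|_{L_2}+\|\vct r'_\cX\|_{L_2}\lesssim1,\qquad\|\tilde{\vct p}\|_{L_2}+\|\vct r'_\cY\|_{L_2}\lesssim b.
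$$
\end{lem}

\begin{proof}
By Lemmas~\ref{lem_forced} and~\ref{lem_free}, there is $\vct p\in\cS$ such that
\begin{equation}
\vct x-\vct r=(\mat G+\mat E_1)\vct c+\vct p+\mat X\vct p\quad\text{modulo a thin subspace.}
\label{eq_mod}
\end{equation}
Apply the map $\vct v\mapsto\vct v_\cX-\mat X\vct v_\cY$.
It annihilates $\vct p+\mat X\vct p$.
It turns $\mat G+\mat E_1$ into $\mat\Pi+\mat E'$ with $\|\mat E'\|\lesssim\kappa+\delta+b^{-1/2}(b+\delta)$, so $\|\mat E'\|\le1/4$.
It sends $\vct x-\vct r$ to a vector $\vct v^\circ$ with $\|\vct v^\circ\|_{L_2}\lesssim1$, because $\|\vct x_\cY\|\lesssim b$.
Thus $(\mat\Pi+\mat E')\vct c-\vct v^\circ$ lies in a thin subspace $\cU_0$.

Take $\mat\Phi=(\mat I-\cP_{\cU_0})(\mat\Pi+\mat E')$ in Proposition~\ref{prop_embed}(b).
Since $\|\mat\Phi\vct c\|\le\|\vct v^\circ\|$, the vector $\mat A^\top\vct c$ is within $\tO(1+\|\vct v^\circ\|)$ of a thin subspace. The identity
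$$
\vct c=(\mat I+\mat E')^{-1}\big[(\mat\Pi+\mat E')\vct c+\mat A\mat A^\top\vct c\big]
$$
shows that $\vct c$ is within $\tO(1+\|\vct v^\circ\|)$ of a thin subspace $\cU_1$. Set
$$
\tilde{\vct c}=(\mat I-\cP_{\cU_1})\vct c,\qquad\tilde{\vct p}=\cP_\cS\big(\vct x-\vct r-(\mat G+\mat E_1)\tilde{\vct c}\big),
$$
and define $\vct r'$ by Eq.~(\ref{eq_decomp}).
Applying $\cP_\cS$ to Eq.~(\ref{eq_mod}) shows that $\vct p-\tilde{\vct p}$ lies in a thin subspace. Hence so does $\vct r'$.
The norm bounds follow from $\|\vct x_\cY\|\lesssim b$ and $\|(\mat G+\mat E_1)_\cY\|\lesssim b$.
\end{proof}

\begin{lem}[No dictionary fits both answers]\label{lem_sound}
Every dictionary satisfies $L_{\bar P}(\mat D)\geq\beta\Gamma(\gamma/2)$.
\end{lem}

\begin{proof}
Assume Eq.~(\ref{eq_assume}). We construct a dual vector $\vct\xi$ and obtain incompatible bounds on $\E\ip{\vct\xi}{\vct x}$.

\emph{Step 1: a direction for each address.}
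Let $\cA'$ be the orthogonal complement of $\cP_\cA\cU_2$ in $\cA$. Its dimension is $K'=(1-\tO(\omega^2))K_1$. Put
$$
\mat Z=\omega^{-1}\cP_{\cA'}\cP_\cS,\qquad\mat\Theta=2(\mat I+\mat Z\mat Z^\top)^{-1}\cP_{\cA'}.
$$
Eq.~(\ref{eq_angle}) gives $\|\mat Z\|_F^2\le(1+0.7\gamma)K_1$. By Jensen's inequality,
\begin{equation}
\tr\mat\Theta\geq\frac{2K'}{1+\|\mat Z\|_F^2/K'}\geq(1-\gamma/2)K_1.
\label{eq_trace}
\end{equation}
Also $\|\mat Z^\top\mat\Theta\|\le1$, since $2x/(1+x^2)\le1$. For the address $a$ of the signal define
$$
\bar{\vct\lambda}=\mat Z^\top\mat\Theta\vct e_a=\omega^{-1}\cP_\cS\mat\Theta\vct e_a,\qquad\vct\lambda=\cP_\cV\bar{\vct\lambda}.
$$
Both have norm at most one and are diffuse. Since $\bar{\vct\lambda}\in\cS$, Eq.~(\ref{eq_angle}) gives $\|\bar{\vct\lambda}-\vct\lambda\|_{L_2}\lesssim\omega$.

Color the blocks with $\lceil1/\omega\rceil$ colors. Split $\vct\lambda=\vct\lambda^{\rm own}+\vct\lambda^{\rm near}+\vct\lambda^{\rm far}$ into its parts on the block of $a$, on the other blocks of the same color, and on the blocks of other colors.
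A uniformly random coloring gives $\E\|\vct\lambda^{\rm near}\|^2\le\omega$ on average. Fix a coloring with this property.

Conditionally on the block of $a$, the second moment matrix of $\vct\lambda^{\rm own}$ is at most $\mat I/h$, because $\|\mat Z^\top\mat\Theta\|\le1$.
For the same reason $\E\ip{\vct\lambda^{\rm own}+\vct\lambda^{\rm near}}{\vct v}^2\le\|\vct v\|^2/K_1$ for every $\vct v$, as one sees by summing over one color at a time.
Hence $\vct\lambda^{\rm far}$ is diffuse.

\emph{Step 2: the dual vector.}
Conditionally on the block of $a$, apply Proposition~\ref{prop_test}(b) to $\vct\lambda^{\rm own}$. It yields vectors $\vct\nu^{\rm out}$ and $\vct\mu_0,\dots,\vct\mu_\ell$.
Let $\vct\nu\in\R^{K_0}$ equal $\vct\eta_j$ on channel $(j,\tau_j)$ and $\vct\nu^{\rm out}$ on the output coordinates of that block, and zero elsewhere.
Let $\vct\mu^+\in\cN$ equal $\vct\mu_j$ on node $j$ of that block for $1\le j<\ell$, and zero elsewhere. Put $\vct\mu=\vct\mu^+-\alpha(\vct\lambda^{\rm own}+\vct\lambda^{\rm far})$.
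The block is uniform, so $\vct\nu$, $\vct\mu^+$ and $\vct\mu$ are diffuse by Eqs.~(\ref{eq_mu}) and (\ref{eq_masked}). Define $\vct\xi$ by
$$
\vct\xi_\cX=\mat\Pi\vct\nu,\qquad\vct\xi_\cN=\frac\kappa b\,\vct\mu,\qquad\vct\xi_\cA=\frac{\kappa\alpha}{b\omega}\,\mat\Theta\vct e_a.
$$

Call a channel \emph{closed} unless it has the form $(j,\tau_j)$ and its block has the color of the block of $a$. Both $\vct\nu$ and $\vct c^\circ$ vanish on closed channels. We claim that
\begin{equation}
\|\mat G^\top\vct\xi-\vct\nu-\kappa\mat A\vct\zeta\|_{L_2}\lesssim\sqrt\omega
\label{eq_Gxi}
\end{equation}
for a diffuse vector of flows $\vct\zeta$ that is supported on closed channels and has $\|\vct\zeta\|\lesssim1$.

Indeed, $\mat G^\top\vct\xi=\vct\nu-\mat A\mat A^\top\vct\nu+\kappa\mat A(\mat O^\top\vct\nu+\mat B^\top\vct\mu)$, and $\E\|\mat A^\top\vct\nu\|^2=\ell N'/M\lesssim\omega$.
Obtain $\vct\zeta$ from $\mat O^\top\vct\nu+\mat B^\top\vct\mu$ by replacing $\mat J^\top\vct\nu^{\rm out}$ with $\vct\mu_\ell$. By Eq.~(\ref{eq_value}) this changes it by $\tO(\sqrt\omega)$ in $L_2$.
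In the block of $a$ we get $\vct\zeta_{j,t}=\mat T_{j,t}^\top\vct\mu_j-\vct\mu_{j-1}$, which is zero for $t=\tau_j$.
The only other nonzero parts are copies of $\alpha\vct\lambda^{\rm far}$ on the channels $(1,t)$ of blocks of other colors. This proves the claim.

\emph{Step 3: the lower bound.}
We have $\ip{\vct\nu}{\vct c^\circ}=s\ell\Lambda+\kappa s\ip{\vct\nu^{\rm out}}{\vct y}$ and $\ip{\mat A\vct\zeta}{\vct c^\circ}=0$. By Eqs.~(\ref{eq_Gxi}), (\ref{eq_value}), (\ref{eq_trace}) and (\ref{eq_s}),
\begin{align}
\E\ip{\vct\xi}{\vct x}&\geq s\ell\Lambda+\kappa s\big(\rho-\alpha(1-\gamma)\big)+\kappa s\alpha\,\frac{\tr\mat\Theta}{K_1}-\tO(\sqrt\omega)\nonumber\\
&\geq\frac R{\sqrt M}+\frac{\kappa s\alpha\gamma}2-s\kappa^2-\tO(\sqrt\omega).
\label{eq_low}
\end{align}

\emph{Step 4: the small terms in Eq.~(\ref{eq_decomp}).}
We use the Cauchy--Schwarz inequality throughout.
Since $\|\vct\xi\|\lesssim1/(b\omega)$, the terms $\mat E_1\tilde{\vct c}$ and $\vct r$ contribute $\tO(\delta/(b\omega))$ to $\E\ip{\vct\xi}{\vct x}$.
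The term $\mat X\tilde{\vct p}\in\cX$ contributes $\tO(\sqrt b)$.

The vector $\vct r'$ is orthogonal to $\vct\xi_\cA$ by the choice of $\cA'$. So $\ip{\vct\xi}{\vct r'}=\ip{\vct\nu}{\vct r'_\cX}+\frac\kappa b\ip{\vct\mu}{\vct r'_\cN}$.
Each product pairs a diffuse vector with a vector from a thin subspace, so the contribution is $\tO(\omega)$.

For $\tilde{\vct p}\in\cS$ we use
$$
\frac b\kappa\,\cP_\cS\vct\xi=\cP_\cS\vct\mu^++\alpha\cP_\cS(\bar{\vct\lambda}-\vct\lambda)+\alpha\cP_\cS\vct\lambda^{\rm near}.
$$
The vector $\vct\mu^+$ is diffuse and orthogonal to $\cV$, so $\|\cP_\cS\vct\mu^+\|_{L_2}\lesssim\omega$ by Eq.~(\ref{eq_angle}). The other two terms were bounded in Step~1.
Hence $\tilde{\vct p}$ contributes $\tO(\sqrt\omega)$. Together with Eq.~(\ref{eq_Gxi}), this gives
\begin{equation}
\E\ip{\vct\xi}{\vct x}\le\E\ip{\vct\nu}{\tilde{\vct c}}+\kappa\,\E\ip{\vct\zeta}{\mat A^\top\tilde{\vct c}}+\tO(\sqrt\omega).
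\label{eq_two}
\end{equation}
Write $\vct c^{\rm cl}$ and $\tilde{\vct c}^{\rm cl}$ for the restrictions to the closed channels. We bound the two remaining terms by the $\ell_1$ norms of $\vct c-\vct c^{\rm cl}$ and $\vct c^{\rm cl}$.

\emph{Step 5: the support of $\vct\nu$.}
Apply Proposition~\ref{prop_weights} to $\cU_1$ with $\theta=\omega^2$, and put $\vct\nu'=\mat\Omega(\mat I-\cP_{\mat\Omega\cU_1})\vct\nu$.
Then $\vct\nu'\perp\cU_1$, so $\ip{\vct\nu'}{\tilde{\vct c}}=\ip{\vct\nu'}{\vct c}$.
Only $\tO(\omega K)$ weights differ from one, and $\E\nu_m^2\le1/(kM)\lesssim1/K$ for each $m$. Therefore
$$
\|\vct\nu-\vct\nu'\|_{L_2}\le\|(\mat I-\mat\Omega)\vct\nu\|_{L_2}+\|\cP_{\mat\Omega\cU_1}\vct\nu\|_{L_2}\lesssim\sqrt\omega.
$$
Each vector $\cP_{\mat\Omega\cU_1}\vct e_m$ has norm at most $\omega$. Apply Eq.~(\ref{eq_masked}) to the output part of $\vct\nu$, and the tail bound for signs, given the block and $\tau$, to its channel part.
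Except with probability $2K^{-9}$, all $m$ satisfy
$$
|\nu'_m|\le|\nu_m|+|\ip{\vct\nu}{\cP_{\mat\Omega\cU_1}\vct e_m}|\le|\nu_m|+\frac{2\omega\log K}{\sqrt{N'}}=|\nu_m|+\frac{\tO(\sqrt\omega)}{\sqrt M}.
$$
On the exceptional event $|\ip{\vct\nu'}{\vct c}|\le K$. We conclude that
\begin{equation}
\E\ip{\vct\nu}{\tilde{\vct c}}\le\E\|\vct c-\vct c^{\rm cl}\|_1/\sqrt M+\tO(\sqrt\omega).
\label{eq_open}
\end{equation}

\emph{Step 6: the closed channels.}
Group the channels into $2\ell\lceil1/\omega\rceil$ classes according to their index $(j,t)$ and the color of their block. The closed channels always form a union of classes.
Let $\cU_3$ be the sum of the restrictions of $\cU_1$ to the classes. Then $\dim\cU_3\lesssim\omega K_1$ and $\vct c^{\rm cl}-\tilde{\vct c}^{\rm cl}\in\cU_3$.

The matrix $\mat\Phi=(\mat I-\cP_{\mat\Pi\cU_3})\mat\Pi$ satisfies $\|\mat\Phi\vct c^{\rm cl}\|\le\|\tilde{\vct c}\|$.
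Let $\cU_4$ be the sum of $\mat A^\top\cU_3$ and the subspace that Proposition~\ref{prop_embed}(b) assigns to $\mat\Phi$. Then $\dim\cU_4\lesssim\omega K_1$ and
$$
\dist(\mat A^\top\tilde{\vct c}^{\rm cl},\cU_4)\lesssim\|\vct c^{\rm cl}\|_1/\sqrt M+\sqrt\omega\,(1+\|\tilde{\vct c}\|).
$$
Because $\vct\zeta$ is supported on closed channels,
$$
\ip{\vct\zeta}{\mat A^\top\tilde{\vct c}}\le\|\vct\zeta\|\dist(\mat A^\top\tilde{\vct c}^{\rm cl},\cU_4)+\|\cP_{\cU_4}\vct\zeta\|\,\|\tilde{\vct c}\|.
$$
Diffuseness gives $\|\cP_{\cU_4}\vct\zeta\|_{L_2}\lesssim\sqrt\omega$. Since $\tO(\kappa)\le1$,
\begin{equation}
\kappa\,\E\ip{\vct\zeta}{\mat A^\top\tilde{\vct c}}\le\E\|\vct c^{\rm cl}\|_1/\sqrt M+\tO(\sqrt\omega).
\label{eq_closed}
\end{equation}

Eqs.~(\ref{eq_two})--(\ref{eq_closed}) and (\ref{eq_split}) give $\E\ip{\vct\xi}{\vct x}\le R/\sqrt M+\tO(\sqrt\omega)$.
Comparing with Eq.~(\ref{eq_low}) and recalling that $\sqrt\omega=\kappa^2$, we find $s\alpha\gamma\lesssim\kappa$.
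But $s\alpha\gamma\approx1$, so this is false when $C_0$ is large enough.
\end{proof}

It remains to show that a learner with few samples effectively faces $\bar P$.

\begin{proof}[Proof of Theorem \ref{thm_lower}]
Let $n_0=\beta^2K_1|\cI|$ and $\pi_n=\min\{1,n_0/n\}$.
Draw $\mat A$ and $\mat W$ as above. Let each signal come from $P^{\mat W}$ with probability $\pi_n$ and be zero otherwise. This multiplies all risks by $\pi_n$.
We reveal to the learner the matrix $\mat A$, the mixture component of each sample, and the triple $(a,i,\sigma)$ of each sample from $P_2^{\mat W}$.

This information depends on $\mat W$ only through the signs $\sign((\vct w_a)_i)$ at the observed pairs $(a,i)$.
The signs at the other pairs with $i\in\cI$ are independent of it.
A fresh pair has been observed with probability at most $n\pi_n/(K_1|\cI|)\le\beta^2$. Losses lie in $[0,1]$, so by Lemma~\ref{lem_sound},
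$$
\E L_{P^{\mat W}}(\widehat{\mat D})\geq\E L_{\bar P}(\widehat{\mat D})-\beta^2\geq\beta\Gamma(\gamma/2)-\beta^2.
$$
By Lemma~\ref{lem_planted}, the excess risk averaged over $\mat A$ and $\mat W$ is at least
$$
\pi_n\Big(\frac{\beta h\gamma\omega^2}{4N}-\beta^2-K^{-6}\Big)\geq\pi_n\beta^2.
$$
Some value of $(\mat A,\mat W)$ attains at least the average.
Finally, $K_1|\cI|\gtrsim\omega^2KR^2$ gives $n_0\geq\beta^3KR^2$. The theorem follows with $C$ defined by $\Lambda^{-C}=\beta^5$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_upper}}

\begin{proof}
Let $\varphi_{\mat D}=\sqrt{f_{\mat D}}$, which takes values in $[0,1]$ on the unit ball.
By symmetrization and contraction, the expected excess risk is at most a constant times the Rademacher complexity of the class $\{\varphi_{\mat D}\}$.
Fix the sample and $0<t\le1$, and consider a family of these functions that is $t$-separated in the empirical $L_2$ metric.

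Let $\mat\Psi\in\R^{p\times d}$ have independent $N(0,1/p)$ entries, where $p=\lceil CR^2\log(2K)/t^2\rceil$.
The set $\{\vct x-\mat D\vct u:\|\vct u\|_1\le R\}$ is the convex hull of $2K$ points of norm at most $2R$. By Lemma~\ref{lem_matrices}(c),
$$
\E\big(\varphi_{\mat\Psi\mat D}(\mat\Psi\vct x)-\varphi_{\mat D}(\vct x)\big)^2=O\big(R^2\log(2K)/p\big).
$$
For $C$ large, each fixed $\mat D$ therefore has the following two properties with probability at least $1/2$.
The function $\varphi_{\mat\Psi\mat D}(\mat\Psi\,\cdot)$ is within $t/8$ of $\varphi_{\mat D}$ in the empirical metric, and all columns of $\mat\Psi\mat D$ have norm at most $2$.
Some $\mat\Psi$ gives both properties to half of the family.

The map $\mat D\mapsto\varphi_{\mat D}(\vct x)$ is $R$-Lipschitz with respect to the largest column norm.
So the projected dictionaries of this half are $3t/(4R)$-separated in that norm, and a volume comparison bounds the size of the family by $2(7R/t)^{Kp}$.
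Dudley's entropy integral, truncated at $n^{-1/2}$, now bounds the Rademacher complexity by
$$
O\Big(\frac1{\sqrt n}+\sqrt{\frac{KR^2\log(2K)}n}\int_{n^{-1/2}}^1\frac{\sqrt{\log(7R/t)}}t\,dt\Big),
$$
which is of the claimed order.
\end{proof}

\subsection{Proof of Theorem \ref{thm_pca}}

\begin{proof}
Let $\mat\Sigma=\E\vct x\vct x^\top$. A dictionary with span $\cU$ has risk at least $\tr\mat\Sigma-\tr(\cP_\cU\mat\Sigma)$.
If $R\geq\sqrt K$, an orthonormal basis of $\cU$ attains this value.
The top $K$ eigenvectors of the empirical matrix $\widehat{\mat\Sigma}$ then have expected excess risk at most $\sqrt{2K}\,\E\|\widehat{\mat\Sigma}-\mat\Sigma\|_F\le\sqrt{2K/n}$.

For the lower bound, take orthonormal vectors $\vct e_{j,\pm}$ for $1\le j\le K$, independent random signs $\sigma_j$, and $\theta=\frac14\min\{1,\sqrt{K/n}\}$.
Give $\vct e_{j,\pm}$ probability $(1\pm\theta\sigma_j)/(2K)$. The atoms $\vct e_{j,\sigma_j}$ have risk $(1-\theta)/2$.
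A dictionary with span $\cU$ has risk at least
$$
\frac12-\frac\theta{2K}\sum_j\sigma_j\Delta_j,\qquad\Delta_j=\|\cP_\cU\vct e_{j,+}\|^2-\|\cP_\cU\vct e_{j,-}\|^2\in[-1,1].
$$
Flipping one sign changes the law of the sample by Kullback--Leibler divergence at most $3n\theta^2/K$, and hence by total variation at most $1/2$.
So $\E\sigma_j\Delta_j\le1/2$ for every learner, and the average excess risk is at least $\theta/4$.
\end{proof}

\section{Conclusion}

We have determined the exponent of the dimension-free sample complexity of $\ell_1$-constrained dictionary learning.
Below $R=\sqrt K$, no algorithm improves on empirical risk minimization by a power of $K$.

The result is asymptotic, and the constant in Theorem~\ref{thm_lower} is large.
Its excess risk is $K^{-o(1)}$ rather than constant, in part because the code is decoded from $q=K^{o(1)}$ coordinates, and we do not know the exponent at a fixed accuracy.
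Our bounds also leave open the exact dependence on polynomially small $\varepsilon$, the window $\sqrt K/\Lambda^C<R<\sqrt K$, and the formulation with an $\ell_1$ penalty.

\begin{appendices}

\section{Technical proofs for the building blocks}\label{app:blocks}

\begin{proof}[Proof of Proposition \ref{prop_test}]
\emph{The code.}
Index the $N$ coordinates by $\mathbb F_q^L$.
Let $F$ be a uniformly random polynomial in $L$ variables of total degree at most $q-2$, and put $w_v=N^{-1/2}(-1)^{\mathrm{Tr}F(v)}$, where $\mathrm{Tr}$ is the trace onto $\mathbb F_2$.
Products of $q-2$ affine functions interpolate any $q-1$ points, so the signs are $(q-1)$-wise independent.

Let $\cI$ be a product set with side $\lfloor(q-2)/L\rfloor+1\geq q/(2L)$.
Interpolation in each variable shows that the values of $F$ on $\cI$ are independent and uniform.
Since $L\le\sqrt{\log K/\log\log K}$, we have $|\cI|\geq N/(2L)^L\geq N/\Lambda$.

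A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$.
Call a line through the origin, with the origin removed, a \emph{ray}. The rays partition $\mathbb F_q^L\setminus\{0\}$, and every ray $\mathcal R$ satisfies
\begin{equation}
\prod_{v\in\mathcal R}\sign(w_{i+v})=\sign(w_i).
\label{eq_parity}
\end{equation}

\emph{The matrices.}
Write $N=2^r$ and fix an ordering of the coordinates.
For $0\le m\le r$, let $\mat H_m$ apply the normalized Hadamard transform to each dyadic interval of length $2^m$.
Let $\mat H_*$ be orthogonal and block diagonal with respect to the rays and the origin, such that the block of each ray has one row with all entries $(q-1)^{-1/2}$. We call this its \emph{sum row}.
Stack $\mat H_*,\mat H_0,\dots,\mat H_r$ into $\mat H\in\R^{N'\times N}$, which has norm $\sqrt{r+2}\le\log K$. We refer to these $r+2$ groups of rows as \emph{layers}.

Let $(\mat S_i\vct w)_v=w_{i+v}$. Let $\vct\chi\in\{\pm1\}^N$ and $\vct\chi'\in\{\pm1\}^{N'}$ be independent vectors of $2\lceil\log K\rceil$-wise independent signs.
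We generate each as the signed trace of a random univariate polynomial of degree less than $2\lceil\log K\rceil$ over a binary field with between $N'$ and $2N'$ elements.
Each is then a product of $O(\log^2K)$ fixed sign vectors, switched on or off by independent bits.
Likewise, $\mat S_i$ is a product of $r$ fixed permutations switched by the bits of $i$. We can therefore write
$$
\diag(\vct\chi')\,\mat H\,\diag(\vct\chi)\,\mat S_i=\mat T_{\ell,\tau_\ell}\cdots\mat T_{1,\tau_1}\quad\text{on }\R^N,
$$
where $\tau$ lists these bits. At one stage both options equal $\mat H$, extended by zero columns. All other factors are orthogonal.

\emph{The offsets.}
Put $Y=q^4$ and $\phi=\frac\pi2\sqrt{q-1}$.
Each coordinate of $\R^M$ is a copy, under $\mat J$, of a row of $\mat H$. For each of them draw $y'$ independently and uniformly from $[-Y,Y]$, and set
$$
\hat y=\begin{cases}
\sign(y')\log K&\text{in layers }0,\dots,r,\\
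y'-\sigma\chi_{\mathcal R}\cos(\phi y')/\phi&\text{in the sum row of a ray }\mathcal R,\\
y'&\text{in the other rows of layer }*,
\end{cases}
$$
where $\chi_{\mathcal R}=\prod_{v\in\mathcal R}\chi_v$.
The entry of $\vct y$ is $\sqrt{N'/(NM)}\,\chi'\hat y$, where $\chi'$ is the sign of the row. This defines $Q_{i,\sigma}$. Finally, put
$$
\rho_0=\frac Y2+(r+1)\log K,\qquad\rho=\sqrt{\frac N{N'}}\Big(\rho_0+\frac1{2Y}-\frac1{4q^2Y}\Big),\qquad\alpha=\frac1Y\sqrt{\frac N{N'}}.
$$

\emph{Part (a).}
Let $\vct z=\sqrt N\,\mat H\diag(\vct\chi)\mat S_i\vct w$.
The norm to be bounded equals $\sqrt{MN'/N}$ times the average of $|\hat y-z|$ over the $M$ coordinates, where $z$ is the entry of $\vct z$ in the corresponding row.
Except with probability $K^{-9}$ over $\vct\chi$, all entries in layers $0,\dots,r$ have $|z|\le\log K$. For these entries $\E|\hat y-z|=\log K$.
In layer $*$ we have $|z|\le\sqrt q$ and $\sum z^2=N$. Moreover $\E|y'-z|=Y/2+z^2/(2Y)$.

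In a sum row, $\sqrt{q-1}\,z=q-1-2j$, where $j$ counts the negative terms. By Eq.~(\ref{eq_parity}), $(-1)^j=\sigma\chi_{\mathcal R}$.
As $4$ divides $q$, it follows that $\cos(\phi z)=0$ and $\sin(\phi z)=-\sigma\chi_{\mathcal R}$.
The map $y'\mapsto\hat y$ is nondecreasing and fixes $z$, so
$$
\E|\hat y-z|-\E|y'-z|=-\frac{\sigma\chi_{\mathcal R}}{2Y\phi}\int_{-Y}^Y\sign(y'-z)\cos(\phi y')\,dy'
=\frac{\sigma\chi_{\mathcal R}\sin(\phi z)}{Y\phi^2}=-\frac1{Y\phi^2}.
$$
There are $(N-1)/(q-1)$ rays, so the total saving is at least $N/(3q^2Y)$.
Given $\vct\chi$ as above, the expected average of $|\hat y-z|$ is thus at most $\frac N{N'}\big(\rho_0+\frac1{2Y}-\frac1{3q^2Y}\big)$.
The $M$ terms are independent and at most $3Y$, and $M\geq\beta^{-2}$.
By Hoeffding's inequality, the average exceeds its mean by $N/(12N'q^2Y)$ with probability less than $K^{-10}$. This proves (a).

\emph{Part (b).}
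Let $\hat{\vct\lambda}=\sqrt N\mat S_i\vct\lambda$, whose squared entries have mean at most one.
Select the maximal dyadic intervals on which this mean exceeds $q^6$.
On each of them it is at most $2q^6$, by maximality, and their total length is at most $N/q^6$.
Let $\hat{\vct\lambda}_m$ be the restriction of $\hat{\vct\lambda}$ to the selected intervals of length $2^m$. Let $\hat{\vct\lambda}_*$ be the remainder, so that $\|\hat{\vct\lambda}_*\|_\infty\le q^3$.
Now let $\vct z\in\R^{N'}$ have layers $\vct z_m=\mat H_m\diag(\vct\chi)\hat{\vct\lambda}_m$ for $m\in\{*,0,\dots,r\}$. Then
\begin{equation}
\mat H^\top\vct z=\diag(\vct\chi)\hat{\vct\lambda},\qquad\|\vct z\|^2\le N,\qquad\sum_{m=0}^r\|\vct z_m\|_1\le N/q^3.
\label{eq_cz}
\end{equation}
The last bound is the Cauchy--Schwarz inequality, since $\vct z_m$ is supported on the selected intervals of length $2^m$.
We always have $\|\vct z_*\|_\infty\le q^{7/2}$. In the other layers $|z|\le\sqrt2q^3\log K$, except with probability $K^{-9}$. Outside that event, $\|\vct z\|_\infty\le Y$.

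Let $\vct\nu$ have entries $M^{-1/2}\chi'\hat\nu$, where $\hat\nu=\sign(y'-z)$. Let
$$\vct\mu_\ell=-\frac{\diag(\vct\chi')\vct z}{Y\sqrt{N'}},$$
and define the other $\vct\mu_j$ by the recursion in Eq.~(\ref{eq_mu}).

For indices $j$ before the stage $\mat H$, Eq.~(\ref{eq_cz}) shows that $\vct\mu_j$ is the image of $-\alpha\vct\lambda$ under an orthogonal matrix independent of $\vct\lambda$. In particular $\vct\mu_0=-\alpha\vct\lambda$.
For the other indices, $\vct\mu_j$ equals $-\vct z/(Y\sqrt{N'})$ up to coordinate signs that are independent of $\vct z$.
Pairwise independence of $\vct\chi$ gives
$$\E\vct z_m\vct z_m^\top\preceq\mat H_m\diag(\E\hat\lambda_v^2)\mat H_m^\top\preceq(N/h)\mat I,$$
and hence $\E\vct z\vct z^\top\preceq(N'/h)\mat I$. This proves Eq.~(\ref{eq_mu}).

Condition on everything except the variables $y'$. If $|z|\le Y$, then $\E\hat\nu=-z/Y$.
So when $\|\vct z\|_\infty\le Y$, the vector $\mat J^\top\vct\nu$ has mean $\vct\mu_\ell$ and total variance at most $N'/M$.
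In all cases $\|\mat J^\top\vct\nu-\vct\mu_\ell\|\le2$. This gives the first part of Eq.~(\ref{eq_value}).

The signs $\hat\nu$ do not depend on $\sigma$, so the cosine terms average to zero in $\E\hat\nu\hat y$.
Given $\vct z$, we get $\E\hat\nu\hat y=Y/2-z^2/(2Y)$ in layer $*$ and $\E\hat\nu\hat y\geq(1-|z|/Y)\log K$ in the other layers. By Eq.~(\ref{eq_cz}),
$$
\E\ip{\vct\nu}{\vct y}\geq\sqrt{\frac N{N'}}\Big(\rho_0-\frac1{2Y}-\frac{\log K}{q^3Y}\Big)=\rho-\alpha\Big(1-\frac1{4q^2}+\frac{\log K}{q^3}\Big)\geq\rho-\alpha(1-\gamma).
$$

Finally, the $\hat\nu$ are independent of $\vct\chi'$. Given them, $\ip{\vct\nu}{\vct v}=\ip{\vct\chi'}{\vct v'}$ for a vector $\vct v'$ with $\|\vct v'\|\le\|\vct v\|/\sqrt{N'}$. This gives Eq.~(\ref{eq_masked}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_embed}]
Write $\mat A=\mat C(\mat C^\top\mat C)^{-1/2}$, where $\mat C$ has the same block pattern and independent standard Gaussian entries in its blocks.
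By Lemma~\ref{lem_matrices}(a), with probability $1-o(1)$ all blocks of $\mat C$ have least singular value at least $\sqrt M/2$ and all rows have squared norm at most $4N'$.
Then $\|\mat A^\top\vct v\|\le2\|\mat C^\top\vct v\|/\sqrt M$ for all $\vct v$, and (a) follows.

Call a vector \emph{simple} if it has at most $N'$ nonzero entries, all in $K^{-3}\mathbb Z\cap[-K,K]$. There are at most $K^{6N'}$ simple vectors.
For a fixed subspace $\mathcal L$ of dimension at most $j$, the quantity $\|\mat C^\top\cP_{\mathcal L}\|_F$ is a $1$-Lipschitz function of the Gaussian entries and has second moment at most $jN'$.
It exceeds $\sqrt{jN'}+\sqrt{14jN'\log K}$ with probability at most $K^{-7jN'}$.
By a union bound, with probability $1-o(1)$,
\begin{equation}
\|\mat A^\top\cP_{\mathcal L}\|_F^2\lesssim\omega j\quad\text{for all $j$ and all spans $\mathcal L$ of $j$ simple vectors.}
\label{eq_span}
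\end{equation}
We deduce (b) from this event.

Consider the vectors $\vct v/(1+\|\mat\Phi\vct v\|)$ with $\vct v$ simple, and let $\theta=\Lambda^C\sqrt\omega$ for a constant $C$ to be chosen.
Among these vectors choose $\vct v_1,\vct v_2,\dots$ for as long as possible so that $\mat A^\top\vct v_i$ is at distance more than $\theta$ from the span of $\mat A^\top\vct v_1,\dots,\mat A^\top\vct v_{i-1}$.
Suppose that $j=\lceil100r\log K\rceil$ vectors can be chosen. Let $\mat V$ have them as columns and let $\mathcal L$ be their span.

The $j$ singular values of $\mat A^\top\mat V$ have product at least $\theta^j$, and each is at most $K^2$.
If $j'$ of them are at least $\theta/2$, then $2^j\le(2K^2/\theta)^{j'}\le K^{4j'}$. Hence $j'\geq j/(6\log K)\geq16r$.
Each of the following holds for all $\vct a$ in a subspace of $\R^j$ of codimension at most $j'/4$:
$$
\mat E''\mat V\vct a=\vct 0,\qquad\|\mat A^\top\mat V\vct a\|\lesssim\sqrt\omega\,\|\mat V\vct a\|,\qquad\|\mat\Phi\mat V\vct a\|\lesssim\|\vct a\|.
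$$
For the second, discard the largest $\lfloor j'/4\rfloor$ singular directions of $\mat A^\top\cP_{\mathcal L}$ and use Eq.~(\ref{eq_span}).
For the third, do the same with $\mat\Phi\mat V$, which has $\|\mat\Phi\mat V\|_F^2\le j$.

Some unit vector $\vct a$ therefore satisfies all three together with $\|\mat A^\top\mat V\vct a\|\geq\theta/2$.
The first two give $\|\mat\Phi\mat V\vct a\|\geq(3/4-\tO(\sqrt\omega))\|\mat V\vct a\|\geq\|\mat V\vct a\|/2$.
The third then gives $\|\mat V\vct a\|\lesssim1$, and so $\theta\lesssim\sqrt\omega$, with an implied factor that does not depend on $C$.
For a suitable $C$ this is a contradiction.
The selection thus stops earlier, and the span $\cU$ of the vectors $\mat A^\top\vct v_i$ has dimension $\tO(r)$ and satisfies
\begin{equation}
\dist(\mat A^\top\vct v,\cU)\lesssim\sqrt\omega\,(1+\|\mat\Phi\vct v\|)\quad\text{for all simple }\vct v.
\label{eq_simple}
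\end{equation}

Given $\vct c$, sort its entries by decreasing magnitude and cut it into pieces $\vct c_1,\vct c_2,\dots$ of $N'$ entries each, the last possibly shorter.
Then $\sum_{i\geq2}\|\vct c_i\|\le\|\vct c\|_1/\sqrt{N'}$.
Eq.~(\ref{eq_span}) with $j=1$, after scaling and rounding, gives $\|\mat A^\top\vct c_i\|\lesssim\sqrt\omega\|\vct c_i\|$.
Hence $\|\mat A^\top(\vct c-\vct c_1)\|\lesssim\|\vct c\|_1/\sqrt M$.
The piece $\vct c_1$ is within $K^{-2}$ of a simple vector $\vct v$, and $\|\mat\Phi\vct v\|\le\|\mat\Phi\vct c\|+2\|\vct c\|_1/\sqrt{N'}+1$.
Since $N'\approx\omega M$, Eq.~(\ref{eq_simple}) now yields Eq.~(\ref{eq_embed}).
\end{proof}

\section{Some tail inequalities}

\begin{lem}[Sums of signs]\label{lem_signs}
If $\vct\chi$ has $2\lceil\log K\rceil$-wise independent random signs and $K$ is large, then $\Pr[|\ip{\vct\chi}{\vct v}|>\|\vct v\|\log K]\le K^{-10}$ for every fixed $\vct v$.
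\end{lem}

\begin{proof}
For $j=\lceil\log K\rceil$, the moment of order $2j$ is the same as for independent signs, and so is at most $(2j)^j\|\vct v\|^{2j}$.
Markov's inequality bounds the probability by $(3/\log K)^j$.
\end{proof}

\begin{lem}[Random matrices; \citealp{vershynin,liaw}]\label{lem_matrices}
The following hold with an absolute constant $C$.

\emph{(a)} A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
The least singular value of an $M\times N'$ standard Gaussian matrix is below $\sqrt M-\sqrt{N'}-t$ with probability at most $e^{-t^2/2}$.

\emph{(b)} If $\mat W_0\in\{\pm N^{-1/2}\}^{N\times h}$ has independent random signs and $1\le j\le h\le N$, then $\E\|\mat W_0^\top\mat W_0-\mat I\|^{2j}\le(C\sqrt{h/N})^{2j}$.

\emph{(c)} If $\mat\Psi\in\R^{p\times d}$ has independent $N(0,1/p)$ entries, $\cT\subset\R^d$ is bounded and $\vct g$ is a standard Gaussian vector, then
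$$
\Big(\E\sup_{\vct v\in\cT}\big|\|\mat\Psi\vct v\|-\|\vct v\|\big|^2\Big)^{1/2}\le\frac C{\sqrt p}\,\E\sup_{\vct v\in\cT}|\ip{\vct g}{\vct v}|.
$$
\end{lem}

Parts (b) and (c) follow by integrating the tail bounds in Theorem 5.39 of \citet{vershynin} and in the matrix deviation inequality of \citet{liaw}, respectively.

\end{appendices}

\section*{Table of symbols and notations}

\begin{center}
\begin{tabular}{ll}
\hline
$d,K,R,n$ & Dimension, number of atoms, $\ell_1$ radius, sample size\\
$\Lambda$ & $\exp(\sqrt{\log K\log\log K})$\\
$\kappa\gg\omega\gg b\gg\delta\gg\beta$ & Negative powers of $\Lambda$, Eq.~(\ref{eq_params})\\
$q,N,\cI$ & Field size, code length, coordinates carrying independent bits\\
$N',M,\ell$ & Dimension of a flow, width of a channel, number of switches\\
$\rho,\alpha,\gamma$ & Budget, slope and gap of the tests in Proposition~\ref{prop_test}\\
$k,h$ & Number of blocks, number of addresses per block\\
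$K_0,K_1$ & Number of network atoms, total number of addresses\\
$\mat A,\mat\Pi,\mat G$ & Random embedding, $\mat I-\mat A\mat A^\top$, the network\\
$\cX,\cN,\cA$ & Range of $\mat\Pi$, node space, address space\\
$\cY,\cV$ & $\cN\oplus\cA$, the subspace containing the codewords\\
$P^{\mat W},\bar P$ & The hard distribution and its version with random answers\\
\hline
\end{tabular}
\end{center}

\end{document}
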